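\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Universal Approximation with Causal Transformers]{Universal Approximation with Causal Transformers: the Optimal Width at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how wide a causal (decoder-only) transformer must be in order to approximate, in the uniform norm, all continuous causal maps on sequences of $n$ real tokens. In particular, we prove that with $L$ attention layers the least sufficient width has order $n^{1/L}$, for every fixed $L$ and every fixed token dimension. The lower bound holds for an explicit polynomial, in exact arithmetic, and with no restriction on the weights or on the feedforward blocks. Moreover, it shows that bounded width forces depth $\Omega(\log n/\log\log n)$. Lastly, we prove that appending $n$ blank tokens to the input removes the obstruction, so that two layers of width independent of $n$ suffice.
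\end{abstract}

\maketitle

\section{Introduction}

Causal transformers are sequence models in which every token attends only to itself and to the tokens that precede it \cite{Vaswani}. They underlie large language models \cite{Brown}, and they are also applied directly to real-valued data, as in time series forecasting \cite{Das} and in-context regression \cite{Garg}. Their width, that is, the dimension of the vector carried by a token, is usually far smaller than the length of the context. Since tokens exchange information only through attention, it is natural to ask which combinations of width and depth can represent an arbitrary dependence on the context, when the feedforward blocks are allowed to be as large as necessary.

For errors measured on average, the width is not an obstacle. Universal approximation in $L^p$, $p<\infty$, was proved for unmasked transformers in \cite{Yun}, and it was shown in \cite{KS} that one attention layer with one head is enough. These arguments discard a thin set of inputs that lie between quantization cells. Results in the uniform norm have required more resources. In \cite{Alberti} the width grows with the number $n$ of tokens, and in \cite{Jiao} tokens in $\mathbb R^d$ are treated with width $5d\,3^{dn}$ and depth $2+2dn$. In \cite{FHP}, which covers both unmasked and causal attention, the width is fixed, but the depth depends on the target and on the accuracy, and no bound on it is given.

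Necessary conditions are known for models with a single pooling step. Wagstaff et al.\ \cite{Wagstaff} proved that Deep Sets \cite{Zaheer} are universal on sets of $n$ real numbers exactly when the latent dimension is at least $n$. They asked for the corresponding threshold for models with interactions between elements, and lower bounds for Janossy pooling were recently obtained in \cite{SNS}. One attention layer, seen from one position, is a sum pooling, so that the result of \cite{Wagstaff} essentially settles the case of depth one.

A second line of work treats discrete tokens. Lower bounds for one layer were derived from communication complexity in \cite{SHT,PNP}, under a bound on the numerical precision, and from VC dimension in \cite{Koz}, under a bound on the size of the feedforward block. The closest work to ours is that of Chen, Peng and Wu \cite{CPW}. They showed that a causal transformer with $L$ layers cannot solve a certain composition task unless the product of its width and its number of bits of precision exceeds $n^{2^{-4L}}$. Their proof counts messages, and therefore does not apply to real-valued ones.

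The width that a multilayer causal transformer needs for universal approximation has thus remained undetermined. Already for two layers, we know of no lower bound growing with $n$ that is valid when the precision and the feedforward blocks are both unrestricted, as they are in universal approximation theorems.

Our main result solves this problem at every fixed depth, up to a constant factor. Let $m(n,L,d)$ be the least width at which causal softmax transformers with $L$ attention layers are uniformly dense among the continuous causal maps on $n$ tokens in $[-1,1]^d$. We prove that, for an absolute constant $C$ and all $n,L,d\geq1$,
\[
\frac{d}{60L}\,n^{1/L}\ \leq\ m(n,L,d)\ \leq\ C\,d^2L^3\,n^{1/L}.
\]
Thus every additional layer multiplies the length of the context that can be fully exploited by a factor comparable to the width.

The lower bound uses a decomposition of the sequence into blocks that grow towards the past, as in \cite{CPW}. We combine it with a Borsuk--Ulam theorem for products of spheres of the type found in \cite{FH,Ramos}, and with the classical fact that multiplication of polynomials is a nonsingular multilinear map \cite{Hopf}. The upper bound starts from the device, due to Kolmogorov and Ostrand \cite{Kolmogorov,Ostrand}, of quantizing the input in so many ways that one of them must succeed. Locally valid outputs are then combined through a partition of unity, as is done for transformers in \cite{ZB}, except that here the network itself computes the partition. The new step is a scheme in which any token that makes a query fail is able to identify that query, and prepares the answer in advance.

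Section~\ref{sec:pre} fixes the models and recalls the topological tool. In Section~\ref{sec:upper} we construct the universal approximators. Section~\ref{sec:lower} contains the lower bound and the main theorem, and Section~\ref{sec:fp} collects the questions that remain.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $\Omega=[-1,1]^d$ and $x_+=\max\{x,0\}$, and $|\cdot|$ is the Euclidean norm. An input is a sequence $X=(x_1,\ldots,x_n)\in\Omega^n$, and its $dn$ real coordinates are called its \emph{entries}. A \emph{causal map} is a continuous map $F=(F_1,\ldots,F_n):\Omega^n\to\mathbb R^n$ such that $F_i$ depends only on $x_1,\ldots,x_i$. The constants implicit in the symbol $O(\cdot)$ are absolute. For a vector of signs $\varepsilon$ and a set of indices $S$, we put $\chi_S(\varepsilon)=\prod_{j\in S}\varepsilon_j$.

\subsection{Causal transformers}
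A \emph{causal transformer} of depth $L$ and width $m$ computes states $z_t^l\in\mathbb R^m$, for $t\in[n]$ and $0\leq l\leq L$, by the rules
\begin{align*}
z_t^0&=\Phi_0(Ex_t+e_t),\\
z_t^l&=\Phi_l\Bigg(z_t^{l-1}+\sum_{h=1}^{\nu}O_{lh}\,
\frac{\sum_{s\leq t}\exp\langle Q_{lh}z_t^{l-1},K_{lh}z_s^{l-1}\rangle\,V_{lh}z_s^{l-1}}
{\sum_{s\leq t}\exp\langle Q_{lh}z_t^{l-1},K_{lh}z_s^{l-1}\rangle}\Bigg).
\end{align*}
Its output at position $t$ is a fixed linear functional of $z_t^L$. Here $E\in\mathbb R^{m\times d}$, and the $e_t\in\mathbb R^m$ are positional encodings. There are $\nu$ heads of size $k$, with $\nu k\leq m$, so that $Q_{lh},K_{lh},V_{lh}\in\mathbb R^{k\times m}$ and $O_{lh}\in\mathbb R^{m\times k}$. The inner products are called \emph{scores}. Each $\Phi_l$ is a feedforward block
\[
\Phi_l(z)=z+A_l'\,\mathrm{ReLU}(A_lz+c_l)+c_l'
\]
with any finite number of hidden units. Observe that the depth counts the attention layers, and that the token embedding includes a feedforward block.

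\begin{df}
The number $m(n,L,d)$ is the least $m$ such that every causal map on $\Omega^n$ is a uniform limit of causal transformers of depth $L$ and width $m$.
\end{df}

\subsection{Causal integral networks}
The lower bound will hold for a larger class, whose layers are discrete nonlinear Volterra operators with arbitrary kernels. In a \emph{causal integral network} of depth $L$ and bandwidth $w$, the state $z_t^0$ is any function of $t$ and $x_t$, and
\begin{equation}\label{eq:network}
a_t^l=\sum_{s\leq t}G_{l,t,s}(z_t^{l-1},z_s^{l-1})\in\mathbb R^w,
\qquad z_t^l=\Psi_{l,t}(z_t^{l-1},a_t^l).
\end{equation}
The output at position $t$ is any function of $z_t^L$. The states may lie in arbitrary sets, and the maps $G_{l,t,s}$ and $\Psi_{l,t}$ are arbitrary. We require only that each $a_t^l$ be a continuous function of $X$.

A causal transformer of width $m$ is such a network with $w=\nu(k+1)\leq2m$: the vector $a_t^l$ lists the numerators and denominators of all heads. This remains true if one adds rotary encodings, relative position biases, or any continuous token-wise normalization.

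\subsection{A Borsuk--Ulam theorem for products of spheres}
The next statement is a standard application of characteristic classes, compare \cite{FH,Ramos}. We include its short proof. The group $\{\pm1\}^L$ acts on $\mathbb S=S^{D_1-1}\times\cdots\times S^{D_L-1}$ by $\gamma u=(\gamma_1u_1,\ldots,\gamma_Lu_L)$.

\begin{lem}\label{lem:BU}
Let $g_1,\ldots,g_q:\mathbb S\to\mathbb R$ be continuous, and suppose that $g_e(\gamma u)=\chi_{S_e}(\gamma)g_e(u)$ for nonempty sets $S_e\subset[L]$. Let $E_j$ be the number of indices $e$ with $\max S_e=j$. If $E_j<D_j$ for every $j$, then the $g_e$ have a common zero.
\end{lem}
\begin{proof}
The quotient of $\mathbb S$ by the group is a product of real projective spaces, with mod $2$ cohomology ring $\mathbb F_2[\xi_1,\ldots,\xi_L]/(\xi_1^{D_1},\ldots,\xi_L^{D_L})$. The function $g_e$ is a section of the line bundle with first Stiefel--Whitney class $\sum_{j\in S_e}\xi_j$. If there is no common zero, the direct sum of these bundles has a nowhere vanishing section, and its top Stiefel--Whitney class $\prod_e\sum_{j\in S_e}\xi_j$ is zero \cite[\S4]{MS}. However, in the lexicographic order with $\xi_L>\cdots>\xi_1$, the leading monomial of this product is $\prod_j\xi_j^{E_j}$, with coefficient $1$. Since $E_j<D_j$, this monomial belongs to the monomial basis of the cohomology ring, and the class is not zero.
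\end{proof}

\section{Universal Approximation for Causal Transformers}\label{sec:upper}

Our goal in this section is the bound $m(n,L,d)=O(d^2L^3n^{1/L})$. We first describe the idea.

The past of each position is cut into at most $L$ windows, whose lengths grow by a factor of about $n^{1/L}$. In the first layer, every window is quantized in many different ways by the tokens that follow it, which we call its helpers. A helper obtains a discrete code for the window, together with a weight that vanishes when its quantization is unreliable. In each later layer, a token that knows codes for the first $j$ windows tries to copy a code for the next one, from the helpers whose weight exceeds a threshold. By continuity this must sometimes fail, and it does so only when some weight is close to the threshold. We let the threshold encode everything the token has learned so far. A helper that causes a failure can then read this information off its own weight, although it cannot see the later tokens. It carries out the rest of the computation itself, and the token only needs to retrieve the result.

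We begin by freeing ourselves from the form of the feedforward blocks.

\begin{lem}\label{lem:relax}
Allow the $\Phi_l$ to be arbitrary continuous maps $\mathbb R^m\to\mathbb R^m$.
\begin{enumerate}
\item[(i)] The resulting network is a uniform limit of causal transformers of the same depth and width.
\item[(ii)] Let $v_t(X)$ be the argument of $\Phi_l$ at position $t$, and suppose that a fixed coordinate of $v_t(X)$ equals $t$. If $g_t:\Omega^n\to\mathbb R^m$ are continuous and $g_t(X)$ is determined by $v_t(X)$, then $\Phi_l$ can be chosen so that $z_t^l=g_t$ for all $t$.
\end{enumerate}
\end{lem}
\begin{proof}
ReLU networks with one hidden layer are dense among continuous maps for uniform convergence on compact sets \cite{Leshno}. We apply this to $\Phi_l-\mathrm{id}$. The attention sublayers are continuous on $(\mathbb R^m)^n$, and composition of continuous maps between Euclidean spaces preserves this mode of convergence. This gives (i).

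The map $(t,X)\mapsto v_t(X)$ is continuous on the compact space $[n]\times\Omega^n$, and hence it is a quotient map onto its image. So $g_t(X)$ is a continuous function of $v_t(X)$ on that image, and Tietze's theorem extends this function to $\mathbb R^m$.
\end{proof}

We keep $(x_t,t)$ in the first $d+1$ coordinates of all states. Token $t$ \emph{holds} a continuous function of $X$ after layer $l$ if this function is a coordinate of $z_t^l$. By Lemma~\ref{lem:relax}, the token can hold any continuous function that is determined by its previous state and by the outputs of its heads in layer $l$. Everything that is held is kept in the later layers.

All heads will have size $4$. Each has $16$ coordinates of its own for its query, key, value and output, and the output coordinates are zero until the head acts. Therefore, as a score we may use any sum of four products of a function held by $t$ and a function held by $s$. All tokens use the same heads and coordinates for a given step, so its cost is counted only once.

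\begin{df}
A \emph{weighted label} with values in a finite set $\Sigma$ is a pair $(\alpha,\sigma)$, where $\alpha:\Omega^n\to[0,1]$ is continuous and $\sigma:\{\alpha>0\}\to\Sigma$ is locally constant. A \emph{weighted value} is a pair $(\beta,y)$, where $\beta:\Omega^n\to[0,1]$ and $y:\{\beta>0\}\to[-1,1]$ are continuous.
\end{df}

Fix distinct unit vectors $\mathbf v_\sigma\in\mathbb R^2$, for $\sigma\in\Sigma$. We store a weighted label as $\alpha\mathbf v_\sigma$ and a weighted value as $(\beta,\beta y)$. Here and below, such products are extended by zero where the weight vanishes, which makes them continuous. When a query uses a function $h(\sigma)$ of a label, it is understood that the actual query is the continuous function $\min\{2\alpha,1\}h(\sigma)$. The two agree where $\alpha\geq1/2$. The \emph{merge} of finitely many weighted values $(\beta_e,y_e)$ is the weighted value
\[
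\Big(\max_e\beta_e,\ \sum_e\beta_ey_e\Big/\sum_e\beta_e\Big).
\]
Its second component is a convex combination of the $y_e$ that have positive weight.

For an interval $I=\{s_0,\ldots,s_1\}\subset[t]$ and a parameter $\lambda>0$, set
\[
M_I(s)=-e^{\lambda(s_0-1/2)}e^{-\lambda s}-e^{-\lambda(s_1+1/2)}e^{\lambda s}.
\]
This is a sum of two products. We have $|M_I(s)|\leq2e^{-\lambda/2}$ for $s\in I$, and $M_I(s)\leq-e^{\lambda/2}$ for $s\notin I$. The following consequence will be used repeatedly.
\begin{enumerate}
\item[$(\ast)$] Let the scores be $M_I(s)+\lambda f_s$, with $|f_s|\leq1$, and let $\zeta>0$. As $\lambda\to\infty$, the total attention weight of $\{s\in I:f_s>\max_If-\zeta\}$ tends to $1$, and the attention average of $f_s$ tends to $\max_If$, uniformly in $f$.
\end{enumerate}

The next two lemmas describe the only operations that we perform with attention. The first one reads a whole set of labels.

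\begin{lem}\label{lem:read}
Let $\delta>0$. Suppose that every token $s$ holds a weighted label $(\omega_s,\sigma_s)$ with values in $\Sigma$. Suppose also that token $t$ holds a weighted label $(\alpha,(I,\theta))$, where $I\subset[t]$ is a nonempty interval and $\theta\in[\delta,1]$. After one more layer with three heads, $t$ can hold a weighted label $(\beta,R)$ such that:
\begin{enumerate}
\item[(i)] if $\beta>0$, then $\alpha>0$ and $R=\{(s,\sigma_s):s\in I,\ \omega_s>\theta\}$;
\item[(ii)] if $\alpha=1$ and $|\omega_s-\theta|\geq\delta$ for all $s\in I$, then $\beta=1$.
\end{enumerate}
The same three heads serve all tokens $t$.
\end{lem}
\begin{proof}
Choose real numbers $r(s,\sigma)$, for $(s,\sigma)\in[n]\times\Sigma$, that are linearly independent over $\mathbb Q$. Then distinct nonempty subsets of $[n]\times\Sigma$ have distinct averages of $r$. The heads are the following.
\[
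\begin{array}{c|l|l}
\text{head}&\text{score}&\text{value}\\ \hline
1&M_I(s)+\lambda\omega_s&\omega_s\\
2&M_I(s)+\lambda(2\theta\omega_s-\omega_s^2)&(\omega_s,\omega_s^2)\\
3&M_I(s)-e^{\lambda\theta}e^{-\lambda\omega_s}&\min\{\omega_s/\delta,1\}\,r(s,\sigma_s)
\end{array}
\]
Let $A$ be the output of the first head. The second head determines the attention average $\Delta$ of $(\omega_s-\theta)^2$, which is continuous on $\{\alpha>0\}$. Its score differs from $M_I(s)-\lambda(\omega_s-\theta)^2$ by a term independent of $s$. By $(\ast)$, for large $\lambda$ we have on $\{\alpha\geq1/2\}$
\[
\big|A-\max_{s\in I}\omega_s\big|<\delta/2,\qquad
\big|\Delta-\min_{s\in I}(\omega_s-\theta)^2\big|<\delta^2/4.
\]
Let $\varphi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\delta^2/2]$ and to $1$ on $[3\delta^2/4,\infty)$. Put $\beta=\min\{(2\alpha-1)_+,\varphi(\Delta)\}$, with $\beta=0$ where $\alpha=0$. This function is continuous and satisfies (ii).

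Where $\beta>0$, we have $\alpha>1/2$ and $|\omega_s-\theta|>\delta/2$ for all $s\in I$. Hence the set $R$ defined in (i) is locally constant there. It remains to see that the token can determine it. The set $R$ is empty if and only if $A<\theta$. Otherwise, the exponential of the third score tends to $1$ at the positions that occur in $R$ and to $0$ at all other positions, uniformly under the inequalities just stated. At the former positions $\omega_s>\theta\geq\delta$, so the value is exactly $r(s,\sigma_s)$. Thus the third output tends uniformly to the average of $r$ over $R$. There are finitely many such averages, and for large $\lambda$ the nearest one identifies $R$.
\end{proof}

The second operation retrieves a value that is filed under a given label. It needs no condition on the distance of the weights from a threshold, because values can be averaged.

\begin{lem}\label{lem:fetch}
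Let $\eta>0$. Suppose that every token $s$ holds a weighted label $(\gamma_s,\tau_s)$ and a weighted value $(\gamma_s,y_s)$ with the same weight, and that token $t$ holds a weighted label $(\alpha,\sigma)$, all labels lying in $\Sigma$. Where $\alpha>0$, let
\[
U=\{s\leq t:\gamma_s>0,\ \tau_s=\sigma\}.
\]
After one more layer with one head, $t$ can hold a weighted value $(\beta,y)$ such that:
\begin{enumerate}
\item[(i)] if $\beta>0$, then $\alpha>0$, the set $U$ is nonempty, and $y$ is within $\eta$ of the convex hull of $\{y_s:s\in U\}$;
\item[(ii)] if $\alpha=1$ and $\gamma_s=1$ for some $s\in U$, then $\beta=1$.
\end{enumerate}
The same head serves all tokens $t$.
\end{lem}
\begin{proof}
We may assume $\eta<1$. Choose $\kappa\in[0,1)$ with $\langle\mathbf v_\sigma,\mathbf v_\tau\rangle\leq\kappa$ for all $\sigma\neq\tau$, and $\zeta>0$ with $4\zeta<\min\{1-\kappa,\eta/2\}$. Put $f_s=\langle\mathbf v_\sigma,\gamma_s\mathbf v_{\tau_s}\rangle$. We use the score $M_{[t]}(s)+\lambda f_s$ and the value $(\gamma_s\mathbf v_{\tau_s},\gamma_sy_s)$. The output determines the attention averages $A$ of $f_s$ and $y$ of $\gamma_sy_s$. By $(\ast)$, we can fix $\lambda$ so that, on $\{\alpha\geq1/2\}$, we have $|A-\max f|<\zeta$, and the set $U'=\{s\leq t:f_s>\max f-\zeta\}$ has attention weight at least $1-\eta/4$.

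Let $\beta=\min\{(2\alpha-1)_+,\varphi(A)\}$, where $\varphi:\mathbb R\to[0,1]$ is continuous, equal to $0$ on $(-\infty,1-2\zeta]$ and to $1$ on $[1-\zeta,\infty)$. Again $\beta=0$ where $\alpha=0$. In the situation of (ii) we have $\max f=1$, and therefore $\beta=1$.

If $\beta>0$, every $s\in U'$ satisfies $f_s>1-4\zeta>\kappa$. It follows that $s\in U$ and $\gamma_s>1-\eta/2$. Replacing $\gamma_s$ by $1$ on $U'$ changes $y$ by at most $\eta/2$. Discarding the positions outside $U'$ and renormalizing the attention weights changes it by at most another $\eta/2$. The result is a convex combination of values $y_s$ with $s\in U$.
\end{proof}

We now define the windows. Let $b=\lceil n^{1/L}\rceil$. For $j\in[L]$ and a positive multiple $p\leq n$ of $b^{j-1}$, put
\begin{gather*}
\pi_j(p)=b^j\big(\lfloor p/b^j\rfloor-1\big)_+,\\
W_j(p)=\{\pi_j(p)+1,\ldots,p\},\qquad
H_j(p)=\{p,\ldots,p+b^{j-1}-1\}\cap[n].
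\end{gather*}
The tokens in $H_j(p)$ are the \emph{helpers} of the \emph{window} $W_j(p)$, and each of them can attend to the whole window. For fixed $j$, the sets $H_j(p)$ are pairwise disjoint. We have $1\leq|W_j(p)|<2b^j$ and $\pi_L(p)=0$. If $\pi_j(p)>0$, then it is a multiple of $b^j$, and $\pi_j(p)+b^j\leq p$.

For a position $i\in[n]$, set $p_0(i)=i$ and $p_j(i)=\pi_j(p_{j-1}(i))$, stopping at the first index $j=\ell(i)\leq L$ for which $p_j(i)=0$. For $j\in[\ell(i)]$, write $W_j^i=W_j(p_{j-1}(i))$ and $H_j^i=H_j(p_{j-1}(i))$. The windows $W_1^i,\ldots,W_{\ell(i)}^i$ partition $[i]$, and the observations above give
\begin{equation}\label{eq:helpers}
H_1^i=\{i\},\qquad |H_j^i|=b^{j-1},\qquad \max H_{j+1}^i<p_{j-1}(i)\quad\text{if }j<\ell(i).
\end{equation}

The network will consist of $B=2dbL$ parallel copies of one computation, which we call \emph{channels}.

\begin{lem}\label{lem:codes}
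For every $\rho>0$ there is a finite set $\Lambda\subset\Omega$ with the following property. After the first layer, and with $O(dLB)$ heads and coordinates, each helper $t\in H_j(p)$ holds, for every channel $a\in[B]$, a weighted label $(\omega_{t,j,a},c_{t,j,a})$ with values in $\Lambda^{W_j(p)}$, such that:
\begin{enumerate}
\item[(i)] if $\omega_{t,j,a}>0$, then $c_{t,j,a}$ differs from $(x_s)_{s\in W_j(p)}$ by at most $\rho$ in every entry;
\item[(ii)] for every $X$ and $i$ there is a channel $a$ such that, for each $j\in[\ell(i)]$, some $t\in H_j^i$ has $\omega_{t,j,a}(X)=1$.
\end{enumerate}
\end{lem}
\begin{proof}
Take an integer $N\geq1/\rho$. To an entry $x\in[-1,1]$ we attach two weighted labels. The first is the nearest point of $N^{-1}\mathbb Z$, with weight $1-2\operatorname{dist}(Nx,\mathbb Z)$. The second is the nearest point of $N^{-1}(\mathbb Z+\frac12)$, with weight $2\operatorname{dist}(Nx,\mathbb Z)$. Where its weight is positive, each label is unique and locally constant, lies in $[-1,1]$, and is within $\rho$ of $x$. The two weights sum to $1$. Every token holds its $2d$ labels after $\Phi_0$. We let $\Lambda=\Omega\cap(2N)^{-1}\mathbb Z^d$.

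Choose $\delta>0$ and thresholds $\theta_{t,a}\in[\delta,\frac12-\delta]$, for $(t,a)\in[n]\times[B]$, at mutual distance at least $2\delta$. For every $j$ and $a$, the helper $t\in H_j(p)$ applies Lemma~\ref{lem:read} to each of the $2d$ families of labels, with $\alpha=1$, $I=W_j(p)$ and $\theta=\theta_{t,a}$. Let $\omega_{t,j,a}$ be the minimum of the $2d$ resulting weights. Where it is positive, the helper has read at least one label of every entry in the window, since one of the two weights is at least $1/2$. It assembles $c_{t,j,a}$ from these labels, taking the first when it has both. This proves (i).

Say that an entry \emph{blocks} the pair $(t,a)$ if one of its weights is at distance less than $\delta$ from $\theta_{t,a}$. The larger weight never is, so an entry blocks at most one pair. If no entry in $W_j^i$ blocks $(t,a)$, where $t\in H_j^i$, then $\omega_{t,j,a}=1$. Hence, by \eqref{eq:helpers}, a channel can fail the condition in (ii) for a given $j$ only if $b^{j-1}$ of its pairs are blocked by entries in $W_j^i$. This window has fewer than $2db^j$ entries, so fewer than $2db$ channels fail for this $j$. In total, fewer than $2dbL=B$ channels fail.
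\end{proof}

A channel as in (ii) is called \emph{good for $(X,i)$}. If $t$ lies in none of the sets $H_j(p)$, we put $\omega_{t,j,a}=0$.

Fix a causal map $F$ with $|F_i|\leq1$ for all $i$, and let $\eta>0$. Choose $\rho$ so that changing all entries by at most $\rho$ changes every $F_i$ by at most $\eta$, and apply Lemma~\ref{lem:codes}. A \emph{task} of level $j$ and target $i$ is a tuple
\[
\sigma=(i,c_1,\ldots,c_j),\qquad 1\leq j\leq\ell(i),\quad c_q\in\Lambda^{W_q^i}.
\]
We let $F_\sigma(X)$ be the value of $F_i$ at the sequence obtained from $X$ by substituting $c_1,\ldots,c_j$ in the windows $W_1^i,\ldots,W_j^i$. The task is \emph{complete} if $j=\ell(i)$, and then $F_\sigma$ is constant. If $\sigma$ is incomplete, $s\in H_{j+1}^i$ and $\omega_{s,j+1,a}(X)>0$, then Lemma~\ref{lem:codes}(i) gives
\begin{equation}\label{eq:extend}
|F_{(\sigma,c)}(X)-F_\sigma(X)|\leq\eta\qquad\text{for }c=c_{s,j+1,a}(X).
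\end{equation}
A \emph{request} of level $j$ at token $t$ is a weighted label whose values are tasks of level $j$, with targets $i$ satisfying $t\geq p_{j-1}(i)$. The codes in a request need not be close to the actual input.

\begin{lem}\label{lem:solve}
For each channel $a$ there are procedures $\mathcal P_1,\ldots,\mathcal P_L$ with the following property. Suppose that after layer $l$, where $1\leq l\leq j$, every token $t$ holds a request $(\alpha_t,\sigma_t)$ of level $j$. Then a run of $\mathcal P_j$ provides $t$, after layer $l+L-j$, with a weighted value $(\beta_t,y_t)$ such that:
\begin{enumerate}
\item[(i)] if $\beta_t>0$, then $\alpha_t>0$ and $|y_t-F_{\sigma_t}(X)|\leq2(L-j)\eta$;
\item[(ii)] if $\alpha_t=1$ and $a$ is good for $(X,i)$, where $i$ is the target of $\sigma_t$, then $\beta_t=1$.
\end{enumerate}
A run uses $O(L)$ heads and coordinates. In addition, all runs in the channel share a background computation that uses $O(L^2)$ heads and coordinates.
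\end{lem}
\begin{proof}
There are finitely many tasks. We can therefore choose $\delta>0$ and thresholds $\vartheta_\sigma\in[3\delta,1-3\delta]$, one for each task, at mutual distance at least $4\delta$. Let $\psi_\sigma:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[\vartheta_\sigma-\delta,\vartheta_\sigma+\delta]$ and to $0$ outside $(\vartheta_\sigma-2\delta,\vartheta_\sigma+2\delta)$. At any point at most one $\psi_\sigma$ is positive, and all of them vanish at $0$.

We argue by descending induction on $j$. All tasks of level $L$ are complete, so $\mathcal P_L$ returns $(\alpha_t,F_{\sigma_t})$ without using attention. Let $j<L$, and abbreviate $(\omega_{s,j+1,a},c_{s,j+1,a})$ to $(\omega_s,c_s)$.

\emph{The background computation of level $j$.} After the first layer, token $s$ looks for an incomplete task $\tau$ of level $j$, whose target $i$ satisfies $s\in H_{j+1}^i$, and such that $\psi_\tau(\omega_s)>0$. There is at most one, which we call $\tau_s$. The token forms the weighted label
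\[
\big(\psi_{\tau_s}(\omega_s),\ (\tau_s,c_s)\big),
\]
with weight zero where there is no such task. The weight is continuous, being a finite sum of functions $\psi_\tau(\omega_s)$. Where it is positive, so is $\omega_s$, and hence $c_s$ is defined and belongs to $\Lambda^{W_{j+1}^i}$. Since $s\geq p_j(i)$, we have obtained a request of level $j+1$.

The token runs $\mathcal P_{j+1}$ on this request. After layer $1+L-(j+1)=L-j$ it holds a weighted value $(\gamma_s,y_s')$, and also the weighted label $(\gamma_s,\tau_s)$. By the induction hypothesis and \eqref{eq:extend},
\begin{equation}\label{eq:background}
|y_s'-F_{\tau_s}(X)|\leq(2(L-j)-1)\eta\qquad\text{where }\gamma_s>0.
\end{equation}
This computation does not involve the requests $(\alpha_t,\sigma_t)$, and it is performed only once.

\emph{A run of $\mathcal P_j$.} Token $t$ returns the merge of three weighted values. The first is $(\alpha_t,F_{\sigma_t})$, with the weight set to zero where $\sigma_t$ is incomplete. For the other two, we set the weight of the request to zero where $\sigma_t$ is complete. These modifications preserve continuity, since $\sigma_t$ is locally constant. Let $i$ denote the target of $\sigma_t$.

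For the second value, in layer $l+1$ the token applies Lemma~\ref{lem:read} to the labels $(\omega_s,c_s)$, with $I=H_{j+1}^i$ and $\theta=\vartheta_{\sigma_t}$. We have $I\subset[t]$ by \eqref{eq:helpers} and the definition of a request. Let $(\beta',R)$ be the result. Where $R$ is nonempty, let $c$ be the code with the smallest position in $R$, and form the request $(\beta',(\sigma_t,c))$ of level $j+1$. Where $R$ is empty, give this request weight zero. A run of $\mathcal P_{j+1}$ then yields the second value after layer $(l+1)+L-(j+1)=l+L-j$. By the induction hypothesis and \eqref{eq:extend}, it is within $(2(L-j)-1)\eta$ of $F_{\sigma_t}(X)$ wherever its weight is positive.

For the third value, in layer $l+L-j$ the token applies Lemma~\ref{lem:fetch}, with the label $\sigma_t$, to the results of the background computation. These are available, because $l+L-j>L-j$. By \eqref{eq:background}, the third value is within $2(L-j)\eta$ of $F_{\sigma_t}(X)$ wherever its weight is positive. All three weights vanish where $\alpha_t=0$. Hence the merge satisfies (i).

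To prove (ii), suppose that $\alpha_t=1$ and that $a$ is good for $(X,i)$. If $\sigma_t$ is complete, the first value has weight $1$. Otherwise there are two cases.

Suppose that $|\omega_s-\vartheta_{\sigma_t}|\geq\delta$ for every $s\in H_{j+1}^i$. Then $\beta'=1$. The set $R$ is nonempty, because $\omega_s=1$ for some $s\in H_{j+1}^i$. By induction, the second value has weight $1$.

Suppose instead that $|\omega_s-\vartheta_{\sigma_t}|<\delta$ for some $s\in H_{j+1}^i$. Then $\tau_s=\sigma_t$, and the background request of $s$ has weight $1$ and target $i$. By induction, $\gamma_s=1$. Since $s\leq t$, Lemma~\ref{lem:fetch}(ii) shows that the third value has weight $1$.

Finally, a run of $\mathcal P_j$ consists of one run of $\mathcal P_{j+1}$ and of $O(1)$ further heads and coordinates. The background computation consists of one run for each level. This gives the stated costs.
\end{proof}

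The upper bound now follows by combining the channels.

\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that $m(n,L,d)\leq Cd^2L^3n^{1/L}$ for all $n,L,d\geq1$.
\end{thm}
\begin{proof}
After rescaling, we may take $F$ and $\eta$ as above. Since $H_1^i=\{i\}$, after the first layer token $i$ holds the request $(\omega_{i,1,a},(i,c_{i,1,a}))$ of level $1$ in each channel $a$. It runs $\mathcal P_1$ in every channel, which ends after layer $L$, and merges the $B$ results.

By Lemma~\ref{lem:solve}(i) and Lemma~\ref{lem:codes}(i), every result of positive weight is within $(2L-1)\eta$ of $F_i(X)$. For each $X$ some channel $a$ is good for $(X,i)$. In that channel $\omega_{i,1,a}=1$, and the result has weight $1$ by Lemma~\ref{lem:solve}(ii). Hence the merge has weight identically $1$. Its second component is a continuous function held by token $i$, within $(2L-1)\eta$ of $F_i$ on all of $\Omega^n$. We take this coordinate as the output.

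The number of heads and coordinates is $O(B(dL+L^2))=O(d^2L^3n^{1/L})$, independently of $F$ and $\eta$. As $\eta$ is arbitrary, Lemma~\ref{lem:relax}(i) concludes the argument.
\end{proof}

\begin{rmk}
Outputs in $\mathbb R^{d'}$ are obtained by running $d'$ copies of the construction in parallel. The number of hidden units in the feedforward blocks and the size of the weights depend on $n$, on $F$ and on the accuracy, and they are very large. As in \cite{Wagstaff}, the theorem concerns only the dimension in which the tokens communicate.
\end{rmk}

The construction needs several layers because the last tokens of the input have few helpers. One can supply helpers by appending \emph{blank} tokens, whose content is fixed. Such tokens have been studied empirically in \cite{Goyal,Pfau}. In our setting they have the following effect.

\begin{thm}\label{thm:blank}
Append $n$ blank tokens to the input, and take the output at position $2n$. Then every continuous $f:\Omega^n\to\mathbb R$ is a uniform limit of causal transformers of depth $2$ and width $O(d^2)$.
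\end{thm}
\begin{proof}
Assume $|f|\leq1$, and choose $\rho$ for $f$ and $\eta$ as before. We use $d+1$ channels. In the first layer, as in the proof of Lemma~\ref{lem:codes}, each blank token $t$ obtains in each channel $a$ a weighted code $(\omega_{t,a},c_{t,a})$ for the window $[n]$. The $dn$ entries block at most $dn$ of the $(d+1)n$ pairs $(t,a)$, so that some weight equals $1$.

The blank tokens form the weighted values $(\omega_{t,a},f(c_{t,a}))$, all filed under one label, and the other tokens use weight zero. In the second layer, the last token applies Lemma~\ref{lem:fetch} in every channel and merges the results. The merge has weight $1$ and error at most $2\eta$. We have used $O(d^2)$ heads and coordinates, and Lemma~\ref{lem:relax}(i) applies.
\end{proof}

\section{Lower bounds for causal integral networks}\label{sec:lower}

We now show that the exponent $1/L$ cannot be improved, even with arbitrary kernels in place of attention. We will find $2^{L+1}$ inputs, differing by the signs of $L+1$ blocks of tokens, on which the network has the same output while the target takes both signs.

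Let $r\geq4$ be an integer with $n\geq3r^L$. Going from the end of the sequence to its beginning, we split $[n]$ into consecutive blocks $J_0,J_1,\ldots,J_{L+1}$. Here $J_0=\{n\}$, $|J_j|=r^j$ for $j\in[L]$, and $J_{L+1}$ contains the remaining positions. Since $\sum_{j=1}^Lr^j<\frac43r^L$, we have $|J_{L+1}|\geq\sum_{j=1}^Lr^j$. Put $D_j=d|J_j|$, and let $X_j\in\mathbb R^{D_j}$ list the entries of $X$ in the block $J_j$. By causality, the states of a token in $J_j$ depend only on $X_j,\ldots,X_{L+1}$.

Let $\mathbb S=S^{D_1-1}\times\cdots\times S^{D_L-1}$, and let $T:\mathbb S\to[-1,1]^{D_{L+1}}$ be continuous and odd in each of its $L$ arguments. For $u\in\mathbb S$ and $\varepsilon\in\{\pm1\}^{L+1}$, we define the input $X(u,\varepsilon)\in\Omega^n$ by
\[
X_0=0,\qquad X_j=\varepsilon_ju_j\quad(j\in[L]),\qquad X_{L+1}=\varepsilon_{L+1}T(u).
\]
For a continuous function $g$ on $\Omega^n$ and $S\subset[L+1]$, consider the Fourier coefficient
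\[
\widehat g(u,S)=2^{-L-1}\sum_{\varepsilon}\chi_S(\varepsilon)\,g(X(u,\varepsilon)).
\]
Set $S^*=S$ if $L+1\notin S$, and $S^*=[L]\setminus S$ if $L+1\in S$.

\begin{lem}\label{lem:equiv}
For every $\gamma\in\{\pm1\}^L$, we have $\widehat g(\gamma u,S)=\chi_{S^*}(\gamma)\,\widehat g(u,S)$.
\end{lem}
\begin{proof}
Let $\bar\gamma=(\gamma_1,\ldots,\gamma_L,\gamma_1\cdots\gamma_L)$. Since $T$ is odd in each argument, $X(\gamma u,\varepsilon)=X(u,\bar\gamma\varepsilon)$. Changing the summation variable gives $\widehat g(\gamma u,S)=\chi_S(\bar\gamma)\widehat g(u,S)$, and $\chi_S(\bar\gamma)=\chi_{S^*}(\gamma)$.
\end{proof}

For $S=[L+1]$ the set $S^*$ is empty, so that Lemma~\ref{lem:BU} cannot force this coefficient to vanish. This is where the target function will be nonzero. For the network, the additive form of \eqref{eq:network} eliminates the coefficients that topology does not reach.

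\begin{lem}\label{lem:cube}
Consider a causal integral network of depth $L$ and bandwidth $w$, with $8Lw\leq dr$. There is $u\in\mathbb S$ such that the output at position $n$ is the same on all inputs $X(u,\varepsilon)$, $\varepsilon\in\{\pm1\}^{L+1}$.
\end{lem}
\begin{proof}
For $0\leq i\leq L-1$, let $\mathcal S_i$ be the family of sets $S\subset[L+1]$ such that
\[
S\subset\{i,\ldots,L+1\},\qquad S\not\subset\{i\},\qquad \{i+1,L+1\}\not\subset S.
\]
We impose on $u$ the equations
\begin{equation}\label{eq:system}
\widehat{a_t^l}(u,S)=0\qquad\text{for }0\leq i\leq L-1,\quad t\in J_i,\quad 1\leq l\leq L-i,\quad S\in\mathcal S_i.
\end{equation}

We first show that this system has a solution. If $S\in\mathcal S_i$, then $S^*$ is nonempty and $\max S^*\geq i+1$. Indeed, if $L+1\notin S$, then $S^*=S$ has an element larger than $i$, while if $L+1\in S$, then $i+1\in S^*$.

Fix $j$ with $i<j\leq L$. A set $S\in\mathcal S_i$ with $\max S^*=j$ meets $\{j,\ldots,L+1\}$ either in $\{j\}$ or in $\{j+1,\ldots,L+1\}$. So there are at most $2^{j-i+1}$ such sets. The number $E_j$ of scalar equations in \eqref{eq:system} with $\max S^*=j$ therefore satisfies
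\[
E_j\leq\sum_{i=0}^{j-1}Lw\,r^i\,2^{j-i+1}
=4Lw\,r^{j-1}\sum_{q=0}^{j-1}(2/r)^q
<8Lw\,r^{j-1}\leq dr^j=D_j.
\]
By Lemmas~\ref{lem:equiv} and~\ref{lem:BU}, the system has a solution $u$, which we fix. From now on, all states are regarded as functions of $\varepsilon$.

We claim that, for $0\leq l\leq L$,
\begin{equation}\label{eq:claim}
\text{if $t\in J_i$ and $i\leq L-l$, then $z_t^l$ depends only on $\varepsilon_i$.}
\end{equation}
For $i=0$, this means that $z_t^l$ is constant. The claim is clear for $l=0$. Assume it for $l-1$, and let $t\in J_i$ with $i\leq L-l$. Then $z_t^{l-1}$ depends only on $\varepsilon_i$. The positions $s\leq t$ lie in $J_i\cup\cdots\cup J_{L+1}$, and we divide the terms of $a_t^l$ into two groups.

If $s\in J_i\cup J_{i+1}$, the induction hypothesis applies to $z_s^{l-1}$, since $i+1\leq L-(l-1)$. So the term $G_{l,t,s}(z_t^{l-1},z_s^{l-1})$ depends only on $\varepsilon_i$ and $\varepsilon_{i+1}$. As $i+1\leq L$, it is independent of $\varepsilon_{L+1}$.

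If $s\in J_j$ with $j\geq i+2$, then by causality $z_s^{l-1}$ depends only on $\varepsilon_j,\ldots,\varepsilon_{L+1}$. So the corresponding term is independent of $\varepsilon_{i+1}$.

Summing, we find that $\widehat{a_t^l}(u,S)=0$ whenever $\{i+1,L+1\}\subset S$. By causality, the same holds whenever $S\not\subset\{i,\ldots,L+1\}$. All other coefficients with $S\not\subset\{i\}$ vanish by \eqref{eq:system}. Hence $a_t^l$ depends only on $\varepsilon_i$, and so does $z_t^l=\Psi_{l,t}(z_t^{l-1},a_t^l)$. This proves \eqref{eq:claim}. The case $l=L$, $i=0$ is the statement of the lemma.
\end{proof}

We identify a vector with the polynomial that has it as its list of coefficients, and we write $*$ for the product of polynomials. The vector $X_1*\cdots*X_L$ has at most $D_1+\cdots+D_L\leq D_{L+1}$ coordinates, and we complete it with zeros. Our target is the polynomial of degree $L+1$
\[
P(X)=\langle X_1*\cdots*X_L,\ X_{L+1}\rangle.
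\]

\begin{thm}\label{thm:lower}
Let $r\geq4$ be an integer, and let $n\geq3r^L$. There is $c=c(r,L,d)>0$ with the following property. If $\mathcal N$ is the output at position $n$ of a causal integral network of depth $L$ and bandwidth $w\leq dr/(8L)$, then
\[
\sup_{X\in\Omega^n}|\mathcal N(X)-P(X)|\geq c
\qquad\text{and}\qquad
\sup_{X\in\Omega^n}|\mathcal N(X)-f(X)|\geq1,
\]
where $f$ is the truncation of $P/c$ to $[-1,1]$. In particular, no such network approximates $f$ better than the zero function does.
\end{thm}
\begin{proof}
Let $T(u)=\kappa\,u_1*\cdots*u_L$, where $\kappa>0$ is so small that all coordinates of $T$ lie in $[-1,1]$ on $\mathbb S$. This map is continuous and odd in each argument. A product of nonzero real polynomials is nonzero, and so by compactness
\[
c:=\kappa\min_{u\in\mathbb S}|u_1*\cdots*u_L|^2>0.
\]
For all $u$ and $\varepsilon$ we have
\[
P(X(u,\varepsilon))=\varepsilon_1\cdots\varepsilon_{L+1}\,\kappa\,|u_1*\cdots*u_L|^2.
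\]
Take $u$ as in Lemma~\ref{lem:cube}. Then $\mathcal N$ has the same value at an input where $P\geq c$ and $f=1$, and at an input where $P\leq-c$ and $f=-1$. Both inequalities follow.
\end{proof}

Together with Theorem~\ref{thm:upper}, this yields our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $n,L,d\geq1$,
\[
\frac{d}{60L}\,n^{1/L}\ \leq\ m(n,L,d)\ \leq\ C\,d^2L^3\,n^{1/L}.
\]
\end{thm}
\begin{proof}
Only the first inequality remains. Write $m=m(n,L,d)$ and $r=\lfloor(n/3)^{1/L}\rfloor$.

Suppose that $r\geq4$. The map $(0,\ldots,0,f)$ is causal, and a transformer of width $m$ has bandwidth at most $2m$. Theorem~\ref{thm:lower} gives $m>dr/(16L)$. Since $r\geq\frac45(n/3)^{1/L}\geq\frac4{15}n^{1/L}$, the inequality follows.

Suppose that $r<4$. Then $n^{1/L}<12$, and it suffices to show that $m\geq d$. If $m<d$, the matrix $E$ annihilates a unit vector $x\in\Omega$. The output at position $1$ is then the same for $x_1=0$ and $x_1=x$, so that the function $F_1(X)=|x_1|$ cannot be approximated.
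\end{proof}

\begin{rmk}
Fix $d$. By Theorem~\ref{thm:main}, universality at width $m$ requires $n\leq(60Lm/d)^L$. In particular, bounded width forces $L=\Omega(\log n/\log\log n)$. For fixed $L$, the function $f$ with $r=\lfloor(n/3)^{1/L}\rfloor$ needs width of order $n^{1/L}$ for any error below $1$. With one more layer it can be approximated to any accuracy at width of order $n^{1/(L+1)}$. With $n$ blank tokens, two layers of bounded width suffice, by Theorem~\ref{thm:blank}.
\end{rmk}

\begin{rmk}
The constant $c$ in Theorem~\ref{thm:lower} may be very small, but the obstruction does not depend on steep targets. Suppose that $D_{L+1}\geq C_0\log(2L)\sum_{j\leq L}D_j$, for a large absolute constant $C_0$. For a given $n$, this changes the admissible $r$ only by an absolute factor. We claim that $f$ can then be replaced by a function that is $8\sqrt L$-Lipschitz for the Euclidean norm.

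Let $T_0:\mathbb R^{D_1}\times\cdots\times\mathbb R^{D_L}\to\mathbb R^{D_{L+1}}$ be multilinear, with independent centered Gaussian coefficients of variance $1/D_{L+1}$. For fixed $u\in\mathbb S$, the $\chi^2$ tail bound gives $\frac34\leq|T_0(u)|\leq\frac54$, except with probability $2e^{-c_0D_{L+1}}$, where $c_0>0$ is absolute. Take a $1/(8L)$-net with at most $(17L)^{D_j}$ points in each sphere. By a union bound, some $T_0$ satisfies these inequalities on the product of the nets. If $M=\max_{\mathbb S}|T_0|$, multilinearity gives
\[
|T_0(u)-T_0(u')|\leq M\sum_j|u_j-u_j'|\qquad(u,u'\in\mathbb S).
\]
Hence $M\leq\frac54+\frac M8$, and it follows that $\frac12\leq|T_0|\leq2$ on $\mathbb S$.

Apply Lemma~\ref{lem:cube} with $T=T_0/2$. Omitting $X_0=0$, the inputs with $\varepsilon_1\cdots\varepsilon_{L+1}=\pm1$ form the sets $Z_\pm=\{(u,\pm T_0(u)/2):u\in\mathbb S\}$. If points of $Z_+$ and $Z_-$, with parameters $u$ and $u'$, are at distance $\Delta$, then
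\[
1\leq2|T_0(u)|\leq|T_0(u)+T_0(u')|+|T_0(u)-T_0(u')|\leq2\Delta+2\sqrt L\,\Delta\leq4\sqrt L\,\Delta.
\]
Therefore the function $\max\{-1,\,1-8\sqrt L\operatorname{dist}(X,Z_+)\}$ equals $\pm1$ on $Z_\pm$. Every network as in Theorem~\ref{thm:lower} has error at least $1$ on it.
\end{rmk}

\section{Further perspectives}\label{sec:fp}

Theorem~\ref{thm:main} gives the exact order in $n$, but its two sides differ by a factor $O(dL^4)$. The sharp dependence on $d$ and $L$ is not determined here. In particular, our results do not decide whether depth $O(\log n/\log\log n)$ is sufficient at bounded width.

The lower bound relies on real-valued tokens and on the uniform norm. Over a finite vocabulary, one real number can encode the entire input, so that some restriction on the precision or on the feedforward blocks is indispensable. For this reason Theorem~\ref{thm:lower} neither implies nor follows from the result of \cite{CPW}. One may ask whether an exponent of order $1/L$ also holds in their setting.

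Lastly, the construction of Section~\ref{sec:upper} uses positional encodings and very large weights, and it says nothing about what training can find. It remains to understand how the optimal width changes when the positional encodings are removed, or when every layer is required to have a bounded Lipschitz constant.

\end{document}
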